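# FedFM-RS: Rank-wise Smoothing for Unbalanced Clients in Federated Feature Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of FedFM, like the standard nonconvex bounds for weighted federated learning, has a leading term governed by $\sum_k p_k^2$, where $p_1\ge\dots\ge p_K$ are the client weights. We show that this factor is not optimal. We propose FedFM-RS, which keeps the anchors and local training of FedFM and smooths each client's updates over a window set by its rank. It replaces $\sum_k p_k^2$ by $(\sum_k k^{1/3}p_k^2)^{3/2}$. The new factor is never larger, and it can be smaller by a factor of order $K^{1/3}$. We prove that it is optimal for every weight vector, up to an absolute constant among zero-respecting algorithms and up to a power of $\log K$ among all randomized algorithms.

## I. Introduction

In federated learning [2], $K$ clients train one model, and client $k$ is weighted by its share $p_k$ of the data. FedFM, introduced by Ye et al. [1], adds a penalty that pulls each feature toward a shared anchor of its class. For $T$ rounds of $\tau$ local steps with a small enough learning rate $\eta$, their Theorem 1 gives

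$$
\min_t \mathbb E\|\nabla\Phi(w^t;\mathcal A^t)\|^2\le \frac{4\Delta}{\tau\eta T}+4\eta L\sigma^2\sum_kp_k^2+3(\tau-1)\eta^2L^2\sigma^2+6\tau(\tau-1)\eta^2L^2\kappa^2. \tag{1}
$$

Here $\Delta$ is the initial gap, $L$ the smoothness, $\sigma^2$ the gradient variance and $\kappa^2$ the dissimilarity.

The last two terms come from client drift, and several methods remove them. The first two give the leading order $\sqrt{L\Delta\sigma^2\sum_kp_k^2/(\tau T)}$. This looks unavoidable, because $\sigma^2\sum_kp_k^2$ is the variance of a weighted average of stochastic gradients. We know of no earlier bound that improves it under these assumptions when all clients have the same workload.

We determine the correct dependence on the weights. Sort them in decreasing order and put

$$
\Pi=\sum_{k=1}^K k^{1/3}p_k^2 .
$$

Our contributions are:

1. We propose rank-wise smoothing (RS), and prove a bound of the form (1) with $\Pi^{3/2}$ in place of $\sum_kp_k^2$ in the leading term.
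2. We give a variant with stateless clients and $O(\log K)$ server buffers.
3. We prove a matching lower bound for every weight vector. We also show that FedFM with a constant learning rate cannot attain the new rate.

Sections II and III cover earlier work and motivation. Section IV describes the method, Section V analyzes it, and Section VI gives the variant. Section VII states the lower bounds. The main proofs are in the Appendix.

## II. Related Work

### A. Local Correction

SCAFFOLD [4] and FedAvg-M [5] correct the local steps and need no bound on dissimilarity. For equal weights they attain $O(\sqrt{L\Delta\sigma^2/(K\tau T)}+L\Delta/T)$. Recent work sharpens the analyses of Local SGD [6] and SCAFFOLD [7] under Hessian similarity. These advances concern heterogeneity, whereas ours concerns the noise term.

### B. Global Adjustment

FedNova [3] normalizes the local updates, and its nonconvex bound has the same factor $\sum_kp_k^2$ as (1). So does the standard SGD bound [15] applied to weighted minibatches. Momentum has been used at the server [8] and at individual workers [9], with a parameter common to all clients.

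We borrow the view of momentum as a trade between variance and lag from [10], and the large initial batch from [5]. Our filter is Brown's double exponential smoothing [11]. What we add is the choice of windows by rank and the inequality that controls their joint lag (Lemma 2).

### C. Lower Bounds

Arjevani et al. [13] proved that SGD is optimal for a single noisy oracle, which settles the leading term for equal weights. We use their Bernoulli masking of gradients and the zero-respecting model of Carmon et al. [12], with a different hard function. Tyurin and Richtárik [14] obtain optimal rates for workers of unequal speed when only the global objective is smooth. Our gain relies on every local objective being smooth, as in [1].

| Method | Weights | Factor in the leading term |
|---|---|---|
| FedNova [3], FedFM [1], minibatch SGD | any | $\sum_kp_k^2$ |
| SCAFFOLD [4], FedAvg-M [5] | equal | $1/K$ |
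| FedFM-RS, and our lower bound | any | $\Pi^{3/2}$ |

## III. Preliminaries

### A. Notations

Client $k$ holds a dataset $\mathcal B_k$ of labelled samples $(x,c)$. Its task loss is $F_k$ and its weight is $p_k=|\mathcal B_k|/\sum_i|\mathcal B_i|$, with $p_1\ge\dots\ge p_K>0$. The feature of $x$ under the model $w$ is $f(w,x)$. The model lies in $\mathbb R^n$ or $\ell^2$, and no bound depends on the dimension.

### B. Motivation

The idea is as follows. Averaging the updates of client $k$ over $m$ rounds divides its variance contribution $p_k^2\sigma^2/\tau$ by $m$, and introduces a lag proportional to $p_km$. The benefit is quadratic in $p_k$ and the cost is linear, so heavier clients should have longer windows.

The resulting factor is never worse than the old one. Since $p_k\le1/k$, Jensen's inequality gives $\Pi\le\sum_kp_k\,p_k^{2/3}\le(\sum_kp_k^2)^{2/3}$, that is,

$$
\Pi^{3/2}\le\sum_kp_k^2 . \tag{2}
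$$

The gap can be polynomial. The table gives orders of magnitude as $K\to\infty$.

| Weights | $\sum_kp_k^2$ | $\Pi^{3/2}$ |
|---|---|---|
| equal | $K^{-1}$ | $K^{-1}$ |
| $p_1=K^{-1/3}$, the rest equal | $K^{-2/3}$ | $K^{-1}$ |
| $p_k\propto k^{-s}$, $1/2<s<2/3$ | $K^{-2(1-s)}$ | $K^{-1}$ |
| $p_k\propto k^{-s}$, $2/3<s<1$ | $K^{-2(1-s)}$ | $K^{-3(1-s)}$ |

At high accuracy the number of rounds is proportional to this factor. In the second and third rows, smoothing restores the full linear speedup in $K$.

## IV. Methodology

### A. Optimization Problem

The objective analyzed in [1] is $\Phi=\sum_kp_k\Phi_k$, where

$$
\Phi_k(w;\mathcal A)=F_k(w)+\frac{\lambda}{|\mathcal B_k|}\sum_{(x,c)\in\mathcal B_k}\|f(w,x)-a_c\|^2,\qquad \mathcal A=\{a_c\}.
$$

For fixed $w$, it is minimized by the global class means $\mathcal A(w)$. Gradients are taken in $w$ with the anchors held fixed. We write

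$$
\Psi(w)=\Phi(w;\mathcal A(w)),\qquad h_k(w)=\nabla\Phi_k(w;\mathcal A)\big|_{\mathcal A=\mathcal A(w)} .
$$

### B. Federated Implementation

FedFM-RS has a local rate $\eta\ge0$ and a server rate $\gamma>0$. With $L$ as in Section V, set

$$
\alpha=3\gamma L\sqrt\Pi,\qquad \theta_k=\min\{1,\alpha k^{1/3}\}. \tag{3}
$$

*Initialization.* Client $k$ averages $\tau T$ stochastic gradients of $\Phi_k(\cdot;\mathcal A(w^0))$ at $w^0$. It calls the result $m_k$ and sets $u_k^{-1}=\bar u_k^{-1}=m_k$.

Each round $t=0,\dots,T-1$ has three steps.

*Step 1: Anchor updating.* The anchors $\mathcal A^t=\mathcal A(w^t)$ are computed as in FedFM.

*Step 2: Local training.* Starting from $w^t$, client $k$ takes $\tau$ SGD steps of size $\eta$ on $\Phi_k(\cdot;\mathcal A^t)$. Let $d_k^t$ be the mean of the $\tau$ stochastic gradients it used.

*Step 3: Smoothing and aggregation.*

$$
u_k^t=(1-\theta_k)u_k^{t-1}+\theta_kd_k^t,\qquad \bar u_k^t=(1-\theta_k)\bar u_k^{t-1}+\theta_ku_k^t,
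$$

$$
v^t=\sum_kp_k(2u_k^t-\bar u_k^t),\qquad w^{t+1}=w^t-\gamma v^t .
$$

Setting every $\theta_k=1$ and $\gamma=\eta\tau$ gives back FedFM.

### C. Further Discussions

A client uploads one model-sized vector per round, as in FedFM. The initialization doubles its number of gradient calls to $2\tau T$. One could also lower the variance by giving each client a workload proportional to $p_k$, but the largest client would then do $Kp_1$ times more work. Here all workloads stay equal.

## V. Convergence Analysis

We use the hypotheses behind (1). They are needed only at class-mean anchors and for the given weights.

**Assumption 1** (Smoothness). *Each $f(\cdot,x)$ is continuously differentiable and $G$-Lipschitz. For all $k$ and $u$, the gradient of $\Phi_k(\cdot;\mathcal A(u))$ is $L_0$-Lipschitz.*

**Assumption 2** (Lower bound). *$\Psi(w^0)-\inf\Psi\le\Delta$.*

**Assumption 3** (Noise). *Conditionally on all earlier calls, each stochastic gradient is unbiased and has variance at most $\sigma^2$.*

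**Assumption 4** (Dissimilarity). *For some $\beta\ge1$ and all $w$, $\sum_kp_k\|h_k(w)\|^2\le\beta^2\|\sum_kp_kh_k(w)\|^2+\kappa^2$.*

The second sentence of Assumption 1 is the conclusion of Lemma 1 in [1], which supplies the smoothness constant in (1). If $F_k$ is $L_F$-smooth and the features are $L_f$-smooth with norm at most $R$, it holds with $L_0=L_F+2\lambda G^2+4\lambda L_fR$. We put $L=L_0+2\lambda G^2$, which is at most twice this value.

The first lemma accounts for the motion of the anchors.

**Lemma 1.** *Each $h_k$ is $L$-Lipschitz, and $\sum_kp_kh_k=\nabla\Psi$. In particular, $\Psi$ is $L$-smooth and $\nabla\Phi(w^t;\mathcal A^t)=\nabla\Psi(w^t)$.*

We describe the smoothing step by power series in a delay variable $z$:

$$
E_k=\frac{\theta_k}{1-(1-\theta_k)z},\qquad H_k=2E_k-E_k^2,\qquad \Lambda_k=\frac{1-H_k}{1-z}=\frac{(1-E_k)^2}{1-z}.
$$

Here $H_k$ is the filter of client $k$, and $\Lambda_k$ turns the increments of its gradient into its lag. Part (b) of the next lemma is the key point. Windows of very different lengths lag at different frequencies, so the total has a bound independent of $K$.

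**Lemma 2.** *Let $\min\{1,\alpha k^{1/3}\}\le\theta_k\le1$ for all $k$, and let $|z|=1$.*

*(a) $|H_k(z)|\le2$. The squared coefficients of $H_k$ sum to at most $4\theta_k$. Every coefficient of $\Lambda_k$ lies in $[-1,1]$.*

*(b) $\sum_kk^{-1/3}|\Lambda_k(z)|^2\le 3/(2\alpha^2)$.*

**Theorem 1** (Optimization bound). *Under Assumptions 1–4, if $\gamma L\le1/2$ and $\eta L\le1/(14\beta\tau)$, then FedFM-RS satisfies*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(w^t;\mathcal A^t)\|^2\le{}&\frac{4\Delta}{\gamma T}+\frac{72\gamma L\sigma^2}{\tau}\,\Pi^{3/2}+\frac{6\sigma^2\sum_kp_k^2}{\tau T}\\
&+192\eta^2L^2\big[(\tau-1)\sigma^2+(\tau-1)^2\kappa^2\big].
\end{aligned}
$$

*If $\eta=0$, Assumption 4 is not needed.*

For $\gamma=\eta\tau$, the first two terms are $4\Delta/(\tau\eta T)+72\eta L\sigma^2\Pi^{3/2}$, which can be compared directly with (1). Balancing these two terms gives the following rate.

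**Corollary 1** (Convergence rate). *Take $\gamma=\min\{1/(2L),\sqrt{\tau\Delta/(18L\sigma^2\Pi^{3/2}T)}\}$. Take any admissible $\eta$ for which the last term of Theorem 1 is at most $L\Delta/T$. Then*

$$
\min_t\mathbb E\|\nabla\Phi(w^t;\mathcal A^t)\|^2\le34\,\Pi^{3/4}\sqrt{\frac{L\Delta\sigma^2}{\tau T}}+\frac{9L\Delta}{T}+\frac{6\sigma^2\sum_kp_k^2}{\tau T}.
$$

Up to a constant, this is never worse than the known rate $\sqrt{L\Delta\sigma^2\sum_kp_k^2/(\tau T)}+L\Delta/T$. If $\sigma^2\sum_kp_k^2/(\tau T)\le L\Delta$, this follows from (2). Otherwise $\|\nabla\Psi(w^0)\|^2\le2L\Delta$ already meets that rate.

## VI. An Efficient Variant: Grouped Smoothing

Divide the clients into the groups

$$
I_j=\{k\le K:2^j\le k<2^{j+1}\},\qquad 0\le j\le\log_2K,
$$

and use $\theta_k=\min\{1,\alpha2^{(j+1)/3}\}$ for all $k\in I_j$. The filters are linear, so the server can apply one filter to each sum $\sum_{k\in I_j}p_kd_k^t$. It stores two vectors per group. For $\eta>0$ it recovers $d_k^t$ from the uploaded local model, so after initialization the clients run FedFM unchanged.

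Lemma 2 still applies, and $\theta_k\le2^{1/3}\alpha k^{1/3}$. The only change in the proof is a factor $2^{1/3}$ in the first term of (7). Hence Theorem 1 holds with $91$ in place of $72$.

## VII. Lower Bounds

An algorithm is *zero-respecting* [12] if every query point, and the output, is supported on coordinates that were nonzero in some earlier oracle response. Responses from all clients count, so communication is unrestricted. Started at $0$, FedAvg, FedFM, SCAFFOLD, their momentum versions and FedFM-RS all belong to this class.

**Theorem 2** (Optimality for every weight vector). *There are absolute constants $c,C>0$ with the following property. Fix the weights and $L,\Delta,\sigma,\kappa>0$, and let*

$$
N\ge C\sigma^2\max\Big\{\frac{(\sum_kp_k^2)^2}{L\Delta\,\Pi^{3/2}},\ \frac{L\Delta}{\kappa^4\,\Pi^{1/2}}\Big\}. \tag{4}
$$

*Then some instance on $\ell^2$, with $w^0=0$, satisfies Assumptions 1–4 with $\beta=1$, and on it every zero-respecting algorithm with at most $N$ calls per client has an output $\hat w$ with*

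$$
\mathbb E\|\nabla\Psi(\hat w)\|^2\ge c\,\Pi^{3/4}\sqrt{L\Delta\sigma^2/N}.
$$

With $N=2\tau T$, this matches Corollary 1 up to an absolute constant for all large $T$. Dropping the zero-respecting restriction costs at most a logarithmic factor.

**Proposition 1.** *For all large $N$ and every randomized algorithm with at most $N$ calls per client, some finite-dimensional instance satisfying Assumptions 1–3 has*

$$
\mathbb E\|\nabla\Psi(\hat w)\|^2\ge c\,(1+\log_2K)^{-3/4}\,\Pi^{3/4}\sqrt{L\Delta\sigma^2/N}.
$$

Finally, a sharper analysis of the algorithm in (1) could not give the new rate.

**Proposition 2.** *Let $\nu^2=\sigma^2\sum_kp_k^2/\tau$ and $\varepsilon^2=\sqrt{L\Delta\nu^2/(5T)}$, and suppose $\varepsilon^2\le\min\{\nu^2,L\Delta/2\}$. On some instance with identical clients, FedFM with any constant $\eta>0$ has $\min_{t\le T}\mathbb E\|\nabla\Psi(w^t)\|^2\ge\varepsilon^2$.*

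## VIII. Conclusion

Under the hypotheses of the FedFM theorem, the effective number of clients is $(\sum_kk^{1/3}p_k^2)^{-3/2}$, which can be polynomially larger than $1/\sum_kp_k^2$. Rank-wise smoothing attains it, and no zero-respecting method does better. For equal weights the leading order is unchanged, as it must be. Like the theorem of [1], our analysis treats the $\ell_2$ matching loss and does not cover the contrastive-guiding loss.

## Appendix

### A. Proof of Lemma 1

Changing the model from $u$ to $w$ at fixed anchors changes $\nabla\Phi_k$ by at most $L_0\|w-u\|$. Each anchor is an average of $G$-Lipschitz maps. Changing the anchors therefore changes the gradient by

$$
\Big\|\frac{2\lambda}{|\mathcal B_k|}\sum_{(x,c)\in\mathcal B_k}Df(w,x)^\top\big(a_c(w)-a_c(u)\big)\Big\|\le2\lambda G^2\|w-u\|.
$$

Since $\mathcal A(w)$ minimizes $\Phi(w;\cdot)$, the derivative in the anchors vanishes there. The chain rule gives $\nabla\Psi=\sum_kp_kh_k$. ∎

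### B. Proof of Lemma 2

Drop the index $k$, and put $a=1-\theta$ and $s=|1-z|$. Then

$$
1-E=\frac{a(1-z)}{1-az},\qquad |1-az|^2=\theta^2+as^2 ,
$$

so $|1-E|\le1$.

(a) From $H=1-(1-E)^2$ we get $|H|\le2$. From $H=E(2-E)$ we get $|H|\le2|E|$. The squared coefficients of $E$ sum to $\theta/(2-\theta)\le\theta$, so Parseval's identity gives the second claim.

Next, $\Lambda=(1-E)\cdot a/(1-az)$. The coefficients of $a/(1-az)$ lie in $[0,1]$, and those of $E$ are nonnegative with sum $1$. Each coefficient of $\Lambda$ is thus a difference of two numbers in $[0,1]$.

(b) If $\theta=1$ or $s=0$, then $\Lambda(z)=0$. Otherwise $\theta_k\ge\alpha k^{1/3}$ and

$$
|\Lambda|=\frac{a^2s}{\theta^2+as^2}\le\frac{s}{\theta^2+s^2}.
$$

The integrand below is decreasing, so

$$
\sum_kk^{-1/3}|\Lambda_k|^2\le\int_0^\infty\frac{x^{-1/3}s^2\,dx}{(\alpha^2x^{2/3}+s^2)^2}=\frac32\int_0^\infty\frac{s^2\,dy}{(\alpha^2y+s^2)^2}=\frac3{2\alpha^2}.\qquad∎
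$$

### C. Proof of Theorem 1

Sums over $t$ run from $0$ to $T-1$. All second moments are finite, by induction from Assumptions 1 and 3.

*Descent.* Let $e^t=v^t-\nabla\Psi(w^t)$. Smoothness gives

$$
\Psi(w^{t+1})\le\Psi(w^t)-\frac\gamma2\|\nabla\Psi(w^t)\|^2-\frac\gamma2(1-\gamma L)\|v^t\|^2+\frac\gamma2\|e^t\|^2 .
$$

Since $\gamma L\le1/2$, summing yields

$$
\sum_t\mathbb E\|\nabla\Psi(w^t)\|^2+\frac12\sum_t\mathbb E\|v^t\|^2\le\frac{2\Delta}\gamma+\sum_t\mathbb E\|e^t\|^2. \tag{5}
$$

*Decomposition.* Let $w_k^{t,r}$ be the local iterates and $h_k^t=h_k(w^t)$. Write $d_k^t=h_k^t+b_k^t+\xi_k^t$, where

$$
b_k^t=\frac1\tau\sum_{r=0}^{\tau-1}\big(\nabla\Phi_k(w_k^{t,r};\mathcal A^t)-h_k^t\big)
$$

and $\xi_k^t$ is the mean of the $\tau$ oracle errors. Put $\iota_k=m_k-h_k^0$. Put $\delta_k^t=h_k^t-h_k^{t-1}$ for $1\le t<T$, and $\delta_k^t=0$ otherwise.

Identify sequences with power series, and let $[\cdot]_t$ denote the coefficient of $z^t$. Step 3 says that $2u_k^t-\bar u_k^t-m_k$ is the output of the filter $H_k$ on the sequence $(d_k^t-m_k)_t$. For $t<T$ we have $h_k^t-h_k^0=[\delta_k/(1-z)]_t$. Hence $e^t=e_1^t+e_2^t+e_3^t$, with

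$$
e_1^t=-\sum_kp_k[\Lambda_k\delta_k]_t,\qquad
e_2^t=\sum_kp_k\big([H_k\xi_k]_t+[\Lambda_k]_t\,\iota_k\big),\qquad
e_3^t=\sum_kp_k[H_kb_k]_t .
$$

*Lag.* On the unit circle, Cauchy–Schwarz and Lemma 2(b) give

$$
\Big\|\sum_kp_k\Lambda_k(z)\delta_k(z)\Big\|^2\le\frac3{2\alpha^2}\sum_kk^{1/3}p_k^2\|\delta_k(z)\|^2 .
$$

By Lemma 1, $\|\delta_k^t\|\le\gamma L\|v^{t-1}\|$. Integrate over the circle and use Parseval's identity and (3). On every sample path,

$$
\sum_t\|e_1^t\|^2\le\frac{3\Pi\gamma^2L^2}{2\alpha^2}\sum_t\|v^t\|^2=\frac16\sum_t\|v^t\|^2. \tag{6}
$$

*Noise.* The vector $e_2^t$ is a linear combination of oracle errors with deterministic coefficients. These errors are pairwise orthogonal in $L^2$ by Assumption 3. By Lemma 2(a) and $\theta_k\le\alpha k^{1/3}$,

$$
\mathbb E\|e_2^t\|^2\le\sum_kp_k^2\Big(\frac{4\theta_k\sigma^2}\tau+\frac{\sigma^2}{\tau T}\Big)\le\frac{12\gamma L\sigma^2\Pi^{3/2}}\tau+\frac{\sigma^2\sum_kp_k^2}{\tau T}. \tag{7}
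$$

*Drift.* Let $\mathbb E_t$ condition on the history before round $t$, and put $D_k^2=\max_{r<\tau}\mathbb E_t\|w_k^{t,r}-w^t\|^2$. Unrolling the local steps and applying Minkowski's inequality,

$$
D_k\le\eta(\tau-1)\big(\|h_k^t\|+LD_k\big)+\eta\sigma\sqrt{\tau-1}.
$$

Since $\eta L(\tau-1)\le1/2$, it follows that

$$
\mathbb E_t\|b_k^t\|^2\le L^2D_k^2\le8\eta^2L^2\big[(\tau-1)^2\|h_k^t\|^2+(\tau-1)\sigma^2\big].
$$

Jensen's inequality, Parseval's identity and $|H_k|\le2$ give $\sum_t\|e_3^t\|^2\le4\sum_kp_k\sum_t\|b_k^t\|^2$. With Assumption 4,

$$
\sum_t\mathbb E\|e_3^t\|^2\le32\eta^2L^2\Big[\tau^2\beta^2\sum_t\mathbb E\|\nabla\Psi(w^t)\|^2+T(\tau-1)^2\kappa^2+T(\tau-1)\sigma^2\Big]. \tag{8}
$$

If $\eta=0$, then $e_3^t=0$ and Assumption 4 is not used.

*Conclusion.* Insert $\|e^t\|^2\le3\sum_{i=1}^3\|e_i^t\|^2$ and (6)–(8) into (5). The terms in $\|v^t\|^2$ cancel. The gradient sum appears on the right with coefficient $96\eta^2L^2\tau^2\beta^2\le96/196<1/2$. Move it to the left and multiply by $2/T$. ∎

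### D. Proof of Theorem 2

Take $f\equiv0$, so that $G=0$ and $\Psi=\sum_kp_kF_k$. The hard function decreases steadily along a curve that keeps turning into new coordinates. It turns at one length scale per group of clients, and only that group can reveal the corresponding coordinates.

*Step 1: Groups.* For the groups $I_j$ of Section VI, put

$$
P_j=\sum_{k\in I_j}p_k,\qquad Z=\sum_j2^{-2j/3}P_j^2,\qquad \omega_j=\frac{2^{-j/3}P_j}{\sqrt Z}.
$$

For $j\ge1$ and $k\in I_j$, monotonicity gives $p_k\le P_{j-1}/2^{j-1}$. Hence

$$
\sum_{k\in I_j}k^{1/3}p_k^2\le2^{5/3}\,2^{-2(j-1)/3}P_{j-1}^2 .
$$

Adding the term $p_1^2\le Z$ shows that $\Pi\le5Z$.

We have $\sum_j\omega_j^2=1$, and the indices with $P_j>2\omega_j$ contribute at most $\frac14\sum_jP_j^2\le\frac14$ to this sum. From now on $j$ ranges over $\mathcal J=\{j:P_j\le2\omega_j\}$, so $3/4\le\sum_j\omega_j^2\le1$.

For an absolute constant $M$ fixed in Step 4, define

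$$
\varepsilon^4=\frac{L\Delta\sigma^2Z^{3/2}}{12MN},\qquad l_j=\frac{M\varepsilon\omega_j}{LP_j},\qquad c_j=\varepsilon\omega_j^2l_j=\frac{M\varepsilon^2\,2^{-j}P_j^2}{LZ^{3/2}} .
$$

*Step 2: The functions.* Let $g(X)=\pi(6X^5-15X^4+10X^3)$ on $[0,1]$, extended by $0$ on the left and $\pi$ on the right. Then $g$ is $C^2$ and $0\le g'\le6$. Let $\varrho$ be the $1$-periodic function equal to $1-\cos g(X)-2X$ on $[0,1]$. It is $C^2$, and $|\varrho|\le2$.

The model is $w=(x,y)\in\ell^2$, with $x\in\mathbb R$ and $y=(y_{ji})_{j\in\mathcal J,\,i\in\mathbb Z}$. Abbreviate

$$
g_{ji}=g(x/l_j-i),\qquad g'_{ji}=g'(x/l_j-i),\qquad Y_{ji}=\frac{y_{ji}}{\omega_jl_j}.
$$

For each $j$, both $g'_{ji}$ and $\sin g_{ji}$ vanish unless $i=\lfloor x/l_j\rfloor$. Call this index *active*. Define

$$
\begin{aligned}
U&=\sum_jc_j\Big[\varrho(x/l_j)+\sum_i\big(\cos g_{ji}-\cos(Y_{ji}-g_{ji})\big)\Big],\\
S&=\sum_{j,i}c_j(1-\cos Y_{ji}),\\
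\varphi_j&=-\varepsilon\omega_jl_j\sum_i\sin g_{ji}\,\sin(y_{ji}/l_j).
\end{aligned}
$$

The series converge on $\ell^2$, because

$$
\cos g-\cos(Y-g)=\cos g\,(1-\cos Y)-\sin g\sin Y. \tag{9}
$$

Put $D=\Delta/3$. Let $\chi(s)$ equal $0$ for $s\le D$, $(s-D)^2/(2D)$ for $D\le s\le2D$, and $s-3D/2$ for $s\ge2D$. Set $F=U+\chi(S)$ and

$$
F_k=F-\sum_{j'\in\mathcal J}\varphi_{j'}+\frac{\varphi_j}{P_j}\qquad(k\in I_j,\ j\in\mathcal J).
$$

For the remaining clients, omit the last term. Then $\Psi=\sum_kp_kF_k=F$.

*Step 3: The gradient of $U$ is large everywhere.* Differentiation gives

$$
\partial_{y_{ji}}U=\varepsilon\omega_j\sin(Y_{ji}-g_{ji}),\qquad
\partial_xU=-\varepsilon\sum_j\omega_j^2\Big[2+\sum_ig'_{ji}\sin(Y_{ji}-g_{ji})\Big].
$$

Consider the vector with $x$-component $1$ and $y_{ji}$-components $\omega_jg'_{ji}$. Its squared norm is at most $37$. Its inner product with $\nabla U$ is $-2\varepsilon\sum_j\omega_j^2\le-3\varepsilon/2$. Therefore

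$$
\|\nabla U(w)\|^2\ge\varepsilon^2/20\quad\text{for all }w. \tag{10}
$$

*Step 4: Assumptions 1, 2 and 4.* The Hessian of $U$ has three parts.

- The $yy$ block is diagonal, with entries of size at most $\varepsilon/l_j=LP_j/(M\omega_j)\le2L/M$.
- The $xy$ block has at most one nonzero entry per $j$, of size at most $6\varepsilon\omega_j/l_j=6LP_j/M$.
- The $xx$ entry is $O(\sum_j\varepsilon\omega_j^2/l_j)=O(L/M)$.

So $U$ is $O(L/M)$-smooth. The function $S$ is nonnegative and $(2L/M)$-smooth, which implies $\|\nabla S\|^2\le4LS/M$. We have $0\le\chi'\le1$, and $\chi''$ equals $1/D$ on $(D,2D)$ and $0$ outside. Hence $\chi(S)$ is $(10L/M)$-smooth.

Each $\varphi_j$ has at most one nonzero summand at any point, and its smoothness constant is $O(\varepsilon\omega_j/l_j)=O(LP_j/M)$. Every $F_k$ is thus $O(L/M)$-smooth. Fix $M$ so that all of them are $L$-smooth.

By (9), $U\ge-S-3\sum_jc_j$. Also $\chi(S)\ge S-\Delta/2$. Cauchy–Schwarz gives $2^{-j}P_j^2\le\sum_{k\in I_j}p_k^2$, so

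$$
\sum_jc_j\le\frac{M\varepsilon^2\sum_kp_k^2}{LZ^{3/2}}\le\frac\Delta6 .
$$

The last inequality follows from the first condition in (4) and $Z\ge\Pi/5$, for $C$ large. Thus $F\ge-\Delta$, while $F(0)=0$.

Finally, $\|\nabla\varphi_j\|^2\le37\varepsilon^2\omega_j^2$. Bounding a variance by a second moment,

$$
\sum_kp_k\|\nabla F_k\|^2-\|\nabla F\|^2\le\sum_j\frac{\|\nabla\varphi_j\|^2}{P_j}\le\frac{37\varepsilon^2}Z\le\kappa^2 ,
$$

where the last step uses the second condition in (4).

*Step 5: The oracle.* The $y$-part of $\nabla\varphi_j/P_j$ is supported on the active coordinate and has size at most $\varepsilon\omega_j/P_j$. A client in $I_j$ returns $\nabla F_k$ with this part multiplied by $\zeta/q_j$, where $\zeta$ is a fresh Bernoulli variable with mean

$$
q_j=\min\Big\{1,\frac{\varepsilon^2\omega_j^2}{P_j^2\sigma^2}\Big\}.
$$

The response is unbiased, with variance at most $(\varepsilon\omega_j/P_j)^2(1-q_j)/q_j\le\sigma^2$. The remaining clients return exact gradients.

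*Step 6: Few coordinates are revealed.* At a point with $y_{ji}=0$,

$$
\partial_{y_{ji}}S=0,\qquad \partial_{y_{ji}}U=-\varepsilon\omega_j\sin g_{ji}=\partial_{y_{ji}}\varphi_j .
$$

So the common part $F-\sum_{j'}\varphi_{j'}$ has zero derivative in that coordinate. A new coordinate $y_{ji}$ can therefore be revealed only by a call to a client in $I_j$ with $\zeta=1$. Each such call reveals at most one.

Let $N_j$ count these calls. Group $I_j$ receives at most $2^jN$ calls, so $\mathbb EN_j\le2^jNq_j$. A zero-respecting output has $S(\hat w)\le2\sum_jc_jN_j$. Hence

$$
\mathbb ES(\hat w)\le2N\sum_j2^jc_jq_j\le\frac{2MN\varepsilon^4}{L\sigma^2Z^{3/2}}\sum_j\omega_j^2\le\frac\Delta6=\frac D2 .
$$

By Markov's inequality, $S(\hat w)\le D$ with probability at least $1/2$. On that event $\nabla F(\hat w)=\nabla U(\hat w)$. By (10), $\mathbb E\|\nabla F(\hat w)\|^2\ge\varepsilon^2/40$. The definition of $\varepsilon$ and $Z\ge\Pi/5$ complete the proof. ∎

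### E. Proof of Proposition 1

We use Theorem 3 of [13], which gives absolute constants $c_1,c_2>0$ with the following property. Let $\epsilon\le c_1\sqrt{L'\Delta}$. Every randomized algorithm needs at least $c_2L'\Delta\varsigma^2/\epsilon^4$ calls to reach $\mathbb E\|\nabla\phi\|\le\epsilon$, for some finite-dimensional $L'$-smooth $\phi$ with initial gap at most $\Delta$ and some unbiased oracle of variance at most $\varsigma^2$.

There are at most $1+\log_2K$ groups, so one of them has $2^{-2j/3}P_j^2\ge Z/(1+\log_2K)$. Take $L'=P_jL$, $\varsigma=P_j\sigma$ and $f\equiv0$. Give the clients in $I_j$ the loss $\phi/P_j$ with the rescaled oracle, and give the others the loss $0$.

Then $\Psi=\phi$ and Assumptions 1–3 hold. A federated algorithm makes at most $2^jN$ informative calls. For large $N$, it follows that on some such instance

$$
\mathbb E\|\nabla\Psi(\hat w)\|^2\ge c'\sqrt{\frac{P_j^3L\Delta\sigma^2}{2^jN}}=c'\big(2^{-2j/3}P_j^2\big)^{3/4}\sqrt{\frac{L\Delta\sigma^2}N},
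$$

with $c'>0$ absolute. Now use $Z\ge\Pi/5$. ∎

### F. Proof of Proposition 2

Take $f\equiv0$ and $F_k(x,y)=\phi(x)+Ly^2/2$, where $\phi(0)=0$ and $\phi'(x)$ is $Lx$ clipped to $[-\varepsilon,\varepsilon]$. Start at $(\Delta/\varepsilon,0)$. Add independent $\mathcal N(0,\sigma^2)$ noise to each $y$-derivative.

If $\eta\tau t\varepsilon^2\le\Delta/2$, then $x$ has stayed at least $\Delta/(2\varepsilon)\ge\varepsilon/L$ up to round $t$. So $\phi'(x^t)=\varepsilon$.

Otherwise $\eta L\tau t>1$. The $y$-dynamics are linear, which gives

$$
\mathbb E(Ly^t)^2=\eta^2L^2\tau\nu^2\sum_{i=0}^{\tau t-1}(1-\eta L)^{2i}.
$$

If $\eta L\ge1$, this is at least $\nu^2\ge\varepsilon^2$. If $\eta L<1$, the sum is at least $(1-e^{-2})/(2\eta L)$, and

$$
\mathbb E(Ly^t)^2\ge\frac25\eta L\tau\nu^2\ge\frac{L\Delta\nu^2}{5T\varepsilon^2}=\varepsilon^2.\qquad∎
$$
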